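# Cat Families in Higher Dimensions and Pach's Selection Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The catline of Hubert and Rousseeuw owes its depth to a splitting of the design into three groups, such that the linear dependence among any three representatives has the same signs. We study how large such groups can be in regression with $p$ parameters. Every design of $n>p$ points in general position contains $p+1$ groups with this property, each of size at least $(6p)^{-7p}n$. Some designs do not allow more than $(12/\sqrt p)^p n$. The largest enclosing depth that can be guaranteed is therefore $p^{-\Theta(p)}n$. For $p$ groups without a hyperplane transversal we also find the leading constant in the exponent: the optimal fraction is $p^{-p/2}e^{O(p)}$. This gives the asymptotic answer to a problem of Bern and Eppstein. The same formula holds for Pach's selection constant in dimension $p-1$, for which the earlier lower bound was $2^{-O(p^2\log p)}$.

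*Keywords and phrases:* Catline; Enclosing depth; Mixed discriminant; Regression depth; Same-type lemma; Selection theorem.

*AMS classification numbers:* 52A35, 52C35, 62J05

## 1 Introduction

Hubert and Rousseeuw (1998) fit a line to $n$ points by sorting the design into thirds $L,M,R$ and balancing the residual signs across them. The resulting *catline* has regression depth at least $n/3$, whatever the responses are. With $p$ parameters, a fit of depth $n/(p+1)$ still exists (Amenta et al. 2000, Mizera 2002), but the known proofs produce nothing like $L$, $M$ and $R$. This paper asks how large the groups can be in higher dimensions.

The question has two forms. The weaker form asks for $p$ groups of design points that no hyperplane meets simultaneously. Such groups underlie the deep flats of Bern and Eppstein (2002) and the resistant hyperplanes of Chen et al. (2018). Bern and Eppstein write $1/P(d)$ for the best fraction in $d=p-1$ dimensions. They deduce $P(2)\le 6$ from the catline and ask for tighter bounds in general (their Open Problem 1). The stronger form asks for $p+1$ groups that behave exactly like $L,M,R$. We call these a *cat family*. It governs the enclosing depth of Schnider and Soberón (2023) and the homogeneous selection theorem of Bárány and Pach (2014).

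In both forms, a positive fraction is guaranteed by the same-type lemma of Bárány and Valtr (1998). Better estimates are due to Fox, Pach and Suk (2016) and Bukh and Vasileuski (2024). All earlier lower bounds known to us have an exponent at least quadratic in $p$.

The same gap occurs for the constant $c_d$ in the selection theorem of Pach (1998). The known estimates were
$$2^{-O(d^2\log d)}\le c_d\le d^{-(1/2-o(1))d},$$
due to Fox, Pach and Suk (2016) and to Karasev et al. (2015) respectively. We prove that the upper estimate is the truth.

Section 2 defines cat families and the corresponding fit. Section 3 treats $p$ groups and shows that $1/P(d)$ and $c_d$ both equal $d^{-d/2}e^{O(d)}$. Section 4 treats $p+1$ groups, which requires a different argument, and obtains the order $p^{-\Theta(p)}$. There we do not determine the constant in the exponent, which lies between $1/2$ and $7$. Our theorems concern existence, and we claim no fast algorithm. Their proofs are collected in the Appendix.

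## 2 Regression depth and cat families

Throughout, $p\ge2$. A data set is $Z_n=\{(x_i,y_i)\}\subset\mathbb R^p\times\mathbb R$. In a model with an intercept, the first coordinate of each $x_i$ is 1. The design is in *general position* if any $p$ of the $x_i$ are linearly independent.

A fit $\theta\in\mathbb R^p$ has residuals $r_i=y_i-\theta^tx_i$. Its regression depth (Rousseeuw and Hubert 1999) is
$$rdepth(\theta,Z_n)=\min_v\#\{i;\ r_i\,v^tx_i\ge0\},$$
where $v$ ranges over the vectors with $v^tx_i\neq0$ for all $i$. A *transversal* of several sets consists of one element from each.

**Definition 1** (Schnider and Soberón 2023). The **enclosing depth** of $\theta$ is the largest $k$ for which there are $p+1$ disjoint groups of $k$ observations such that $\theta$ has positive regression depth relative to every transversal.

**Definition 2.** Nonempty sets $B_1,\dots,B_p\subset\mathbb R^p$ are **separated** if $\det(x_1,\dots,x_p)$ has the same nonzero sign for all transversals.

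By multilinearity and connectedness, this holds iff no hyperplane through the origin meets all their convex hulls.

**Definition 3.** Nonempty sets $B_0,\dots,B_p\subset\mathbb R^p$ form a **cat family** if there are signs $\varepsilon_0,\dots,\varepsilon_p$ such that every transversal spans $\mathbb R^p$ and satisfies
$$\sum_{j=0}^p\varepsilon_j\lambda_jx_j=0\quad\text{for some }\lambda_0,\dots,\lambda_p>0. \tag{2.1}$$

The groups $L,M,R$ of a design without ties form a cat family with signs $(+,-,+)$. In general,
$$\text{for each }v\ne0\text{ there is a }j\text{ with }\varepsilon_jv^tx>0\text{ on all of }B_j. \tag{2.2}$$
Otherwise some transversal has all $\varepsilon_jv^tx_j\le0$, and (2.1) makes $v$ orthogonal to a spanning set. Applying (2.2) to $v$ and $-v$ shows that a hyperplane through the origin misses at least two of the convex hulls. Hence any $p$ members of a cat family are separated.

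Every cat family yields an analogue of the catline. Bern and Eppstein (2002) sketch this use of a ham sandwich cut.

**Theorem 1.** *Let $B_0,\dots,B_p$ be disjoint groups of at least $m$ observations whose design vectors form a cat family. There are a fit $\theta$ and a number $q\in[0,1]$ such that for every $j$*
$$\#\{i\in B_j;\ \varepsilon_jr_i>0\}\le q\,\#B_j,\qquad \#\{i\in B_j;\ \varepsilon_jr_i<0\}\le(1-q)\,\#B_j. \tag{2.3}$$
*Any such fit has regression depth at least $m$ and enclosing depth at least $m/2$.*

For $p=2$ and $n=3m$, (2.3) implies the inequalities that characterize the catline.

## 3 Separated groups

We begin with the population case. Call a distribution on $\mathbb R^p$ *diffuse* if it gives no mass to any hyperplane through the origin. Each group may be drawn from its own distribution.

**Theorem 2.** *Let $G_1,\dots,G_p$ be diffuse distributions on $\mathbb R^p$, and let $0<\eta\le1/p$.*

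(a) *There is a basis $u_1,\dots,u_p$ such that the convex cones*
$$K_j=\Big\{t\Big(u_j+\sum_{k=1}^pe_ku_k\Big);\ t>0,\ |e_k|\le\eta\text{ for all }k\Big\}$$
*satisfy $G_j(K_j)\ge(\eta\sqrt p/1000)^p$ for all $j$.*

(b) *For $\eta=1/(3p)$ these cones are separated, $G_j(K_j)\ge(3000\sqrt p)^{-p}$, and $u_1+\dots+u_p$ is a positive combination of every transversal.*

The proof first standardizes the distributions by the scatter matrix of Tyler (1987), which is also known as the transform of Forster (2002). This transform was applied to centerpoints by Cherapanamjeri (2024) and by Dutta and Dutta (2026). We combine it with an inequality of Gurvits (2006) to show that a random transversal is a suitable basis with positive probability.

The bound in (b) is optimal up to a factor exponential in $p$. Write $\omega_p$ for the volume of the unit ball, so that $\omega_p\le(2\pi e/p)^{p/2}$.

**Theorem 3.** *Let $G$ be the standard gaussian distribution on $\mathbb R^p$. Any separated Borel sets $B_1,\dots,B_p$ satisfy $\min_jG(B_j)\le p\,\omega_p$.*

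Rotation invariant examples were also used by Bern and Eppstein (2002) for $d=2$, and by Karasev et al. (2015), whose argument likewise rests on polarity.

We now turn to finite sets in $\mathbb R^d$. A hyperplane *cuts* a set if both of its open sides contain points of the set.

* $P(d)$ is the smallest constant such that every set of $n$ points has $d+1$ subsets, each of size at least $n/P(d)$, that are not all cut by one hyperplane.
* $c_d$ is the largest constant such that any $n$-point sets $X_1,\dots,X_{d+1}$ have subsets $Y_j\subset X_j$ of size at least $c_dn$ for which the convex hulls of all transversals share a point.

**Corollary 1.** *For $d\ge1$ and $p=d+1$, both $1/P(d)$ and $c_d$ lie between $(3000\sqrt p)^{-p}$ and $(12/\sqrt p)^p$. In particular,*
$$\log P(d)=\tfrac12d\log d+O(d),\qquad \log c_d=-\tfrac12d\log d+O(d).$$

## 4 The size of cat families

The groups in Theorem 2 are metrically small in suitable coordinates. This cannot be arranged for $p+1$ groups. Already for $p=2$, a design with regressor values $1,T,T^2,\dots$ and huge $T$ has no three large groups that are small compared with the distances between them, even after a projective change of coordinates. The thirds $L,M,R$ work because of the order of the points. The next theorem provides a substitute for that order.

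**Theorem 4.** (a) *For any diffuse distributions $G_0,\dots,G_p$ on $\mathbb R^p$ there is a cat family of Borel sets with $G_j(B_j)\ge(5p)^{-7p}$ for all $j$.*

(b) *Let $X_0,\dots,X_p\subset\mathbb R^p$ be nonempty finite sets such that any $p$ vectors taken from $p$ different sets are linearly independent. Then there is a cat family $B_j\subset X_j$ with $\#B_j\ge(5p)^{-7p}\#X_j$.*

The proof starts from $p$ separated groups and fixes the signs in (2.1) one at a time. A coefficient can be fixed cheaply if it is not much smaller than the other undetermined ones. The difficulty is that cancellation may hide which coefficient this is. We therefore work in a coordinate system that is itself deep, in the sense that no other system reduces the cancellation for nearly all transversals. Each sign then costs only a factor $p^4$.

**Theorem 5.** (a) *Every data set with $n\ge p+1$ and design in general position has a cat family of disjoint groups of size at least $2(6p)^{-7p}n$. It therefore has a fit of enclosing depth at least $(6p)^{-7p}n$.*

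(b) *For each $p$ and all large $n$ there is a data set, with an intercept and with design in general position, in which every cat family has a group of size at most $(12/\sqrt p)^pn$ and every fit has enclosing depth at most $(12/\sqrt p)^pn$.*

So the groups of the catline exist in every dimension, but for large $p$ they cannot in general be both equal in size and exhaustive.

**Remark.** In dual space an observation is the hyperplane $\{\theta;\ \theta^tx_i=y_i\}$. For a transversal of a cat family, the set where all $\varepsilon_jr_j$ have a given weak sign is, when nonempty, the closed simplex bounded by the $p+1$ hyperplanes. By Theorem 4(b) and (2.3), any $p+1$ finite families of hyperplanes in general position in $\mathbb R^p$ have subfamilies of relative size at least $\frac12(5p)^{-7p}$ whose transversal simplices share a point. This is the theorem of Bárány and Pach (2014) with constant $p^{-O(p)}$. By Theorem 5(b), the order of the exponent is optimal.

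## 5 Appendix: Proofs

**Proof of Theorem 1:** For $h>0$ and a unit vector $(w,b)\in\mathbb R\times\mathbb R^p$, let $A_j$ be the average over $i\in B_j$ of $\varepsilon_j\tanh((wy_i-b^tx_i)/h)$. The map $(w,b)\mapsto(A_j-A_0)_{j=1}^p$ is continuous and odd, so it has a zero by the Borsuk–Ulam theorem.

Let $h\to0$ along a subsequence on which these zeros and all the hyperbolic tangents converge. We obtain a unit vector $(w,b)$ and numbers $s_i\in[-1,1]$, where $s_i$ is the sign of $wy_i-b^tx_i$ whenever the latter is nonzero. All groups have the same average $2q-1$ of the $\varepsilon_js_i$. This gives (2.3) with $wy_i-b^tx_i$ in place of $r_i$.

If $w=0$, then (2.2) applied to $-b$ and to $b$ gives both $q=1$ and $q=0$. So $w\ne0$, and $\theta=b/w$ satisfies (2.3), with $q$ replaced by $1-q$ if $w<0$.

Given $v$, (2.2) provides $j\neq k$ with $\varepsilon_jv^tx>0$ on $B_j$ and $\varepsilon_kv^tx<0$ on $B_k$. These two groups contain at least $q\,\#B_j+(1-q)\#B_k\ge m$ observations with $r_iv^tx_i\ge0$. This bounds the regression depth.

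Finally, if $q\ge1/2$, keep the observations with $\varepsilon_jr_i\ge0$, and otherwise keep those with $\varepsilon_jr_i\le0$. At least half of each group remains. By (2.2), $\theta$ has positive depth relative to each remaining transversal. ∎

**Proof of Theorem 2:** *Standardization.* Let $x$ follow the average of the $G_j$, and put
$$\varphi(S)=E\log(x^tSx/x^tx)$$
for positive definite $S$ of determinant 1. By diffuseness and compactness there is an $s\in(0,1)$ such that $P(|e^tx|<s\|x\|)\le1/(2p)$ for all unit vectors $e$. If the largest eigenvalue of $S$ is $\Lambda$, then the smallest is at least $\Lambda^{1-p}$, and so $\varphi(S)\ge\log s^2+\frac12\log\Lambda$. Hence $\varphi$ has a minimizer $S=T^2$ with $T$ positive definite.

Differentiating along $Te^{tH}T$, for symmetric $H$ of trace zero, shows that $u=Tx/\|Tx\|$ satisfies $E\,uu^t=I/p$. The theorem is unaffected by invertible linear maps and by positive rescaling of individual vectors. We may therefore assume that the $G_j$ live on the unit sphere, and that the matrices $A_j=E_{G_j}uu^t$ satisfy
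$$\operatorname{tr}A_j=1,\qquad A_1+\dots+A_p=I. \tag{5.1}$$

*A random basis.* Draw $u_j\sim G_j$ independently and put $\Delta=|\det(u_1,\dots,u_p)|\le1$. The coefficient of $t_1\cdots t_p$ in $\det(\sum t_jA_j)$ is linear in each $A_j$, and it equals $\Delta^2$ when $A_j=u_ju_j^t$. For our $A_j$ it therefore equals $E\Delta^2$. Gurvits (2006) proved that this coefficient is at least $p!/p^p$ for all positive semidefinite matrices satisfying (5.1). Thus $E\Delta^2\ge e^{-p}$, and
$$P(\Delta\ge e^{-p})\ge e^{-p}-e^{-2p}\ge e^{-p}/2. \tag{5.2}$$

*Heavy cells.* Fix $j$ and condition on the $u_k$ with $k\ne j$. Let $V_j$ be the $(p-1)$-volume of the parallelotope that they span, and let $\nu_j$ be a unit normal to it. Note that $V_j\ge\Delta$. Suppose $V_j\ge e^{-p}$. Tile $\mathbb R^p$ by the half-open cells of the lattice generated by
$$\tfrac\eta2u_k\quad(k\ne j)\qquad\text{and}\qquad\tfrac\eta2e^{-p}\nu_j.$$
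This tiling does not depend on $u_j$. Each cell has diameter at most 1 and volume at least $(\eta/2)^pe^{-2p}$. Cells that meet the unit sphere lie in the ball of radius 2, so their number is at most
$$N=(4e^2/\eta)^p\omega_p .$$

Put $\tau=e^{-p}/(4pN)$. The conditional probability that $u_j$ falls in a cell of $G_j$-mass below $\tau$ is at most $N\tau$. Summing over $j$ gives $e^{-p}/4$, which is less than (5.2). So there is an outcome with $\Delta\ge e^{-p}$ in which the cell of every $u_j$ has $G_j$-mass at least $\tau$.

By Cramer's rule and Hadamard's inequality, the coordinates of $\nu_j$ in the basis $u_1,\dots,u_p$ are at most $e^p$ in absolute value. For $x$ in the cell of $u_j$, the coordinates of $x-u_j$ are therefore at most $\eta$ in absolute value. Hence this cell lies in $K_j$. Since $4p\le2.83^p$ and $2.83\cdot4e^3\sqrt{2\pi e}<1000$, we have $\tau\ge(\eta\sqrt p/1000)^p$. This proves (a).

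For (b), rescale a transversal so that its coordinate matrix is $I+E$, with all entries of $E$ at most $1/(3p)$ in absolute value. The maximal absolute row sum of $E$ is at most $1/3$. Hence $\det(I+E)>0$ and $\|(I+E)^{-1}\mathbf 1-\mathbf 1\|_\infty\le1/2$. The vector $(I+E)^{-1}\mathbf 1$ lists the coefficients of $\sum u_j$, and they are positive. ∎

**Proof of Theorem 3:** We may assume that all $G(B_j)>0$. By multilinearity, the sets $K_j$ of positive combinations of points of $B_j$ are again separated. Let $C_j$ be the closure of the part of $K_j$ in the unit ball. It is a convex body whose interior lies in $K_j$, and $G(B_j)\le\operatorname{vol}(C_j)/\omega_p$.

Following Stein (1956), we use the identity
$$\int_{C_j}\operatorname{vol}\big((C_j-a)\cap(a-C_j)\big)\,da=2^{-p}\operatorname{vol}(C_j)^2.$$
It yields a point $a_j$ and an origin-symmetric convex body $S_j$ with $a_j+S_j\subset C_j$ and $\operatorname{vol}(S_j)\ge2^{-p}\operatorname{vol}(C_j)$. The $a_j$ form a basis and have norm at most 1. So the parallelotope
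$$\Pi=\{v;\ |v^ta_j|\le1\text{ for all }j\}$$
has volume at least $2^p$.

Let $0\neq v\in\Pi$. By separation, the hyperplane $v^\perp$ misses the interior of some $a_j+S_j$. Then $\max_{x\in S_j}v^tx\le|v^ta_j|\le1$, so $v$ lies in the polar body $S_j^\circ$. The polar bodies thus cover $\Pi$, and one of them has volume at least $2^p/p$. The Blaschke–Santaló inequality for symmetric bodies states that $\operatorname{vol}(S_j)\operatorname{vol}(S_j^\circ)\le\omega_p^2$ (see Schneider 2014). For this $j$,
$$G(B_j)\le2^p\operatorname{vol}(S_j)/\omega_p\le p\,\omega_p.\qquad∎$$

**Proof of Corollary 1:** Identify $\xi\in\mathbb R^d$ with $(1,\xi)\in\mathbb R^p$.

*Lower bounds.* Given $X_1,\dots,X_p$, let $G_j$ be the average of the uniform distributions on the balls of radius $\rho$ in $\mathbb R^p$ around the points of $X_j$. Apply Theorem 2(b), and let $Y_j$ consist of the points whose ball meets $K_j$. Then $\#Y_j\ge(3000\sqrt p)^{-p}\#X_j$. Let $\rho\to0$ along a subsequence on which the $Y_j$ are constant and the unit vector in the direction of $\sum u_j$ converges, say to $w$.

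Every transversal of the $Y_j$ is a limit of transversals of the $K_j$. The positive coefficients that represent the unit vectors stay bounded, since the first coordinates of the transversal tend to 1. So $w$ is a nonnegative combination of every transversal of the $Y_j$. After scaling its first coordinate to 1, it lies in all their convex hulls. This bounds $c_d$.

For $P(d)$, take all $X_j$ equal. If a hyperplane cut every $Y_j$, then for small $\rho$ one linear form would take both signs on every $K_j$. This contradicts separation.

*Upper bounds.* Let $H$ be the law of $(W_2,\dots,W_p)/W_1$ for a standard gaussian vector $W$. The $H$-mass of a set is twice the gaussian mass of the cone over it. By Theorem 3, among $p$ convex sets whose interiors are not all met by one hyperplane, some set has $H$-mass at most $2p\omega_p$.

Since $H$ has a density, its empirical distributions converge to it almost surely, uniformly over convex sets (Ranga Rao 1962). Consequently, for samples of size $n\to\infty$ from $H$,
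$$\min_j\#Y_j\le(2p\omega_p+o(1))\,n \tag{5.3}$$
whenever no hyperplane meets the interiors of all $\operatorname{conv}Y_j$. This holds whether the $Y_j$ come from one sample or from $p$ samples. We also have
$$4p\,\omega_p<(12/\sqrt p)^p. \tag{5.4}$$
A hyperplane that meets the interior of $\operatorname{conv}Y_j$ cuts $Y_j$, so the bound on $P(d)$ follows.

Now suppose that $w$ lies in the convex hull of every transversal of the $Y_j$. If a hyperplane met the interiors of all $\operatorname{conv}Y_j$, one of its open sides would avoid $w$ and contain a transversal, which is impossible. So (5.3) applies to $c_d$ as well. ∎

Theorem 4 needs two lemmas. The first is a version of a theorem of Greenberg (1979) on supermajority voting. It is a close relative of the centerpoint theorems of Mizera (2002).

**Lemma 1.** *Let $\Theta\subset\mathbb R^N$ be nonempty, compact and convex, and let $t$ be random. Let $D(F,t)$ be measurable in $t$, and continuous and convex in $F\in\Theta$. Then some $F\in\Theta$ satisfies*
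$$P\big(D(F',t)<D(F,t)\big)\le N/(N+1)\quad\text{for all }F'\in\Theta.$$

*Proof.* Let $U(F')$ be the set of $F$ for which this probability exceeds $N/(N+1)$. It is relatively open by Fatou's lemma. If the claim fails, finitely many sets $U(F'_i)$ cover $\Theta$. Take a partition of unity $\phi_i$ subordinate to them. By Brouwer's theorem, some $F$ equals $\sum\phi_i(F)F_i'$.

By Carathéodory's theorem, $F$ is a convex combination of at most $N+1$ points $F_i'$ with $F\in U(F'_i)$. The corresponding events have a common outcome $t$. For this $t$, convexity gives $D(F,t)\le\max_iD(F'_i,t)<D(F,t)$, a contradiction. ∎

For the second lemma put
$$\delta=\frac1{16p^3},\qquad\kappa=\frac1{8p},\qquad\gamma=p^{-4},$$
and let $W_j=\{a\in\mathbb R^p;\ a_j=1,\ |a_k|\le\delta\text{ for }k\ne j\}$. Any transversal $a^1,\dots,a^p$ of the $W_j$ is a basis. So $t=(z,a^1,\dots,a^p)$ determines coefficients $\zeta_j$ by
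$$z=\sum_{j=1}^p\zeta_ja^j.$$

**Lemma 2.** *Let $Q_0,\dots,Q_p$ be distributions on Borel sets $B_0\subset\mathbb R^p$ and $B_j\subset W_j$, with $Q_0$ diffuse. Let $J$ be a proper subset of $\{1,\dots,p\}$, possibly empty. Suppose that there are signs $\varepsilon_l$ with $\varepsilon_l\zeta_l>0$ on $B_0\times\dots\times B_p$ for all $l\in J$. Then there are an index $k\notin J$ and Borel sets $B_j'\subset B_j$ with $Q_j(B_j')\ge\gamma$ such that $\zeta_k$ has a constant nonzero sign on $B'_0\times\dots\times B'_p$.*

*Proof.* Let $R$ be the complement of $J$, and let $t$ follow the product of the $Q_j$.

*Step 1: measuring cancellation.* For $k\in R$, call $f$ a *$k$-form* if
$$f(x)=x_k+\sum_{l\in J}b_lx_l\quad\text{with all }|b_l|\le1.$$
Its *terms* at $t$ are the $\#J+1$ numbers
$$f(z)\qquad\text{and}\qquad-\zeta_lf(a^l)\quad(l\in J).$$
Let $S(f,t)$ be their sum and $A(f,t)$ the sum of their absolute values. By linearity, $S(f,t)=\sum_{m\in R}\zeta_mf(a^m)$. For $m\in R$, the value $f(a^m)$ is within $p\delta$ of 1 if $m=k$, and within $p\delta$ of 0 otherwise. Writing $M=\max_{m\in R}|\zeta_m|$, we get
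$$|S(f,t)-\zeta_k|\le p^2\delta M. \tag{5.5}$$

Let $\Theta$ be the set of families $F=(f_k)_{k\in R}$ in which $f_k$ is a $k$-form. It is a cube of dimension $N=\#J\cdot\#R\le p^2/4$. The function
$$D(F,t)=\sum_{k\in R}A(f_k,t)$$
is continuous and convex in $F$. Fix $F$ as in Lemma 1 and write $D=D(F,t)$.

Taking in (5.5) the index $k$ that attains $M$ gives $D\ge M/2$. As $Q_0$ is diffuse, $D>0$ almost surely. Moreover, for *every* $k$-form $f$,
$$|S(f,t)-\zeta_k|\le\kappa D. \tag{5.6}$$
With $g(x)=\sum_{k\in R}|f_k(x)|$ we can write
$$D=g(z)+\sum_{l\in J}|\zeta_l|\,g(a^l). \tag{5.7}$$
On each $W_l$ we have $g\le2p$, and hence $\kappa g\le1/4$.

*Step 2: quantile forms.* We claim that for each $k\in R$ and $s=\pm1$ there is a $k$-form $h=h_{k,s}$ such that, for all $l\in J$,
$$Q_l\big(-s\varepsilon_lh(a)\ge\kappa g(a)\big)\ge\gamma,\qquad Q_l\big(-s\varepsilon_lh(a)\le\kappa g(a)\big)\ge1-\gamma. \tag{5.8}$$
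For $b\in[-1,1]^J$, let $q_l(b)$ be the lower $(1-\gamma)$-quantile under $Q_l$ of
$$-s\varepsilon_l\Big(a_k+\sum_{m\in J\setminus\{l\}}b_ma_m\Big)-\kappa g(a).$$
This variable is bounded in absolute value by $p\delta+1/4\le1$, and it is Lipschitz in $b$ uniformly in $a$. So $b\mapsto(s\varepsilon_lq_l(b))_{l\in J}$ maps the cube continuously to itself, and it has a fixed point. Since $a_l=1$ on $W_l$, the $k$-form with these coefficients satisfies (5.8).

Note that $s$ times the term $-\zeta_lh(a^l)$ equals $|\zeta_l|\cdot(-s\varepsilon_lh(a^l))$. Thus the events in (5.8) compare $s$ times a term of $h$ with $\kappa$ times the corresponding term of (5.7).

*Step 3: the successful case.* Suppose that for some $k$ and $s$
$$Q_0\big(s\,h_{k,s}(z)>\kappa g(z)\big)\ge\gamma. \tag{5.9}$$
Let $B_0'$ be the part of $B_0$ where this inequality holds. For $l\in J$, let $B_l'$ be the part of $B_l$ in the first event of (5.8). Leave the other sets unchanged. On the product of these sets, summing the terms gives $sS(h_{k,s},t)>\kappa D$. By (5.6) we get $s\zeta_k>0$, as required.

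*Step 4: this case must occur.* Suppose that (5.9) fails for all $k$ and $s$. Consider the event that, for all $k$ and $s$, each term of $h_{k,s}$ multiplied by $s$ is at most $\kappa$ times the corresponding term of (5.7). By (5.8), its complement has probability at most
$$2\,\#R\,(\#J+1)\gamma\le\frac{(p+1)^2}{2p^4}<\frac2{p^2}\le\frac1{N+1}.$$

On this event $S(h_{k,-1},t)\ge-\kappa D$. Applying (5.6) twice gives $S(h_{k,1},t)\ge-3\kappa D$. The positive terms of $h_{k,1}$ add up to at most $\kappa D$. Since $A$ equals twice the sum of the positive terms minus $S$, we obtain $A(h_{k,1},t)\le5\kappa D$. The family $F'=(h_{k,1})_{k\in R}$ therefore satisfies
$$D(F',t)\le5p\kappa D=\tfrac58D.$$
So $D(F',t)<D(F,t)$ with probability greater than $N/(N+1)$, contrary to the choice of $F$. ∎

**Proof of Theorem 4:** (a) Apply Theorem 2(a) to $G_1,\dots,G_p$ with $\eta=\delta/2$, and use the resulting basis as coordinates. Dividing a vector of $K_j$ by its $j$-th coordinate, which is positive, maps it into $W_j$. Let $Q_j$ be the image under this map of $G_j$ conditioned on $K_j$, and let $Q_0=G_0$.

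Starting from $J=\emptyset$, apply Lemma 2 $p$ times. After each application, condition the distributions on the new sets and add $k$ to $J$. At the end, each $\zeta_j$ has a constant nonzero sign $\varepsilon_j$, so (2.1) holds with $\varepsilon_0=-1$. Undoing the positive rescaling gives a cat family with
$$G_j(B_j)\ge\gamma^p\Big(\frac{\sqrt p}{32000\,p^3}\Big)^p\ge(5p)^{-7p}.$$

(b) Surround the points by balls so small that moving the points within their balls changes the sign of no determinant of $p$ vectors from different sets. Apply (a) to the averages of the uniform distributions on these balls, and keep the points whose ball meets the selected set. By Cramer's rule, those determinants fix the signs in (2.1). The retained points therefore form a cat family of the required size. ∎

**Proof of Theorem 5:** (a) Take $p+1$ disjoint sets of $\lfloor n/(p+1)\rfloor\ge n/(2p+2)$ observations. Apply Theorem 4(b) and then Theorem 1. The stated constants follow from $(6/5)^{7p}\ge4(p+1)$.

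(b) Draw the regressors from the distribution $H$ in the proof of Corollary 1, and draw independent gaussian responses. Almost surely the design is in general position and no fit has more than $p$ zero residuals. Any $p$ members of a cat family are separated, so (5.3) and (5.4) give the first assertion.

Now let $\theta$ be enclosed by groups of size $k>p$, and discard the observations with zero residual. Positive depth relative to a remaining transversal means that the origin lies in the convex hull of its vectors $\operatorname{sign}(r_i)x_i$. By general position, these vectors span $\mathbb R^p$ and all coefficients are positive. So the signed groups form a cat family, and any $p$ of them are separated.

In each of $p$ groups, keep the observations with the more frequent residual sign. Their design vectors are separated, and there are at least $(k-p)/2$ of them per group. By (5.3), $k\le(4p\omega_p+o(1))n$. In view of (5.4), this is at most $(12/\sqrt p)^pn$ for large $n$. ∎
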